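\documentclass[conference, 10 pt, twocolumn]{ieeeconf}
\usepackage{times,cite,amsmath,amssymb}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vv}{\boldsymbol{v}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Convergence Proof for Zeroth-Order Non-Convex Optimization in Cooperative Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a zeroth-order method in which each agent controls one block of a decision vector and receives delayed difference quotients of the other agents' costs. Zheng, Javidi, and Touri proved that, with diminishing step size and smoothing radius, the time average of the expected squared gradient norm tends to zero, at rate $\Oc(T^{-1/2+\eps})$ for suitable exponents. We give a self-contained proof of their full theorem with one short lemma. The idea is to linearize all costs at a single iterate that precedes every perturbation used in the current update. For linear costs, neither the delays nor the smoothing radius affect the mean of the gradient estimator, and the linearization error can be bounded along each sample path.
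\end{abstract}

\section{Introduction}
In a cooperative multi-agent system, such as a wind farm or a routing network, each agent chooses part of a joint action and observes a cost that depends on all of it. When only cost values are available, gradients can be estimated from randomly perturbed actions~\cite{spall,nesterov}. Tang, Ren, and Li~\cite{tang} designed a method of this type in which agents exchange two-point difference quotients with delay, and analyzed it with constant parameters. Zheng, Javidi, and Touri~\cite{zheng} proved convergence for non-convex costs under diminishing schedules that require no knowledge of the costs or the horizon.

The proof in~\cite{zheng} uses six lemmas. Two of them, on Gaussian smoothing and on the second moment of the estimator, rest on arguments from earlier papers. The other four control the errors caused by using a different past iterate for each pair of agents. A five-case estimate and an argument with H\"older's inequality then give the rate. Later work by the same authors~\cite{zheng26} treats a projected, server-based variant with a similar splitting of errors and the same H\"older step. Its non-convex bound is $\Oc(1)$, so it does not imply the theorem of~\cite{zheng}. We are not aware of another proof of that theorem.

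Here we compare the update at time $t+B$, where $B$ bounds the delay, with the gradient at time $t$. One reference point then serves all pairs of agents, and one mean value inequality controls the errors from the delay, the smoothing radius, and the descent step. No smoothed function appears, and expectations are taken only at the end.

The ingredients are classical. Taylor expansion of a randomized difference quotient is used by Spall~\cite{spall} and, for asynchronous agents, by Walrand~\cite{walrand}. Bounding the motion of the iterates during a delay is standard in asynchronous optimization~\cite{tba} and is also done in~\cite{zheng}. Moving back to an older iterate to decouple it from the noise is familiar from optimization with Markovian samples~\cite{duchi,sun}. The final telescoping sum is as in~\cite{ghadimi}. Our contribution is to combine these ideas in a single pathwise estimate that replaces all six lemmas.

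\noindent\textbf{Notations}. Let $[n]=\{1,\ldots,n\}$. Vectors are bold, and $\va^i$ is the $i$th block of $\va$. The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are Euclidean. The standard Gaussian law on $\R^d$ is $\Nc(0,I_d)$.

\section{Problem Formulation}
Agent $i\in[n]$ controls the block $\x^i\in\R^{d_i}$ of $\x=(\x^1,\ldots,\x^n)\in\R^d$ and observes exact values of a cost $f_i:\R^d\to\R$. The common goal is
\begin{align*}
 \min_{\x\in\R^d} f(\x):=\frac1n\sum_{j=1}^n f_j(\x).
\end{align*}
The agents have no access to derivatives. They communicate through time-stamped messages that may arrive late.

\section{The Main Results}
We first recall the algorithm of~\cite{tang,zheng}. Fix an initial point $\x(0)$, and let $\z(0),\z(1),\ldots$ be independent $\Nc(0,I_d)$ perturbations. At time $t$, agent $j$ computes
\begin{align*}
 D_j(t)=\frac{f_j(\x(t)+u(t)\z(t))-f_j(\x(t)-u(t)\z(t))}{2u(t)},
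\end{align*}
where $u(t)>0$ is the smoothing radius. Let $\tau_j^i(t)$ be the time stamp of the newest quotient from agent $j$ that agent $i$ holds at time $t$, or $-1$ if there is none. The update is
\begin{align*}
 \x(t+1)&=\x(t)-\eta(t)\g(t),\\
 \g^i(t)&=\frac1n\sum_{j:\,\tau_j^i(t)\ge0}D_j(\tau_j^i(t))\,\z^i(\tau_j^i(t)).
\end{align*}

\subsection{Analysis}
We work under the three assumptions of~\cite{zheng}.

\begin{assumption}[Objective Functions]\label{asm:func}
Each $f_j$ is $G$-Lipschitz and has an $L$-Lipschitz gradient, and $f^*:=\inf f>-\infty$.
\end{assumption}

\begin{assumption}[Communication Delay]\label{asm:delay}
There is an integer $B\ge0$ with $t-B\le\tau_j^i(t)\le t$ for all $i,j,t$.
\end{assumption}

The time stamps are understood to be deterministic or, more generally, independent of the perturbation sequence. This convention is implicit in~\cite{zheng}, where the proof of Lemma~6 equates the conditional mean of a delayed estimator with a smoothed gradient. Section~\ref{sec:example} shows that it cannot simply be dropped.

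\begin{assumption}[Step-size Sequences]\label{asm:step}
For some $\eta_0,u_0,\beta>0$ and $0<\alpha<1$, we have $\eta(t)=\eta_0(t+1)^{-\alpha}$ and $u(t)=u_0(t+1)^{-\beta}$.
\end{assumption}

The following statement contains Theorem~1 of~\cite{zheng}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:func}--\ref{asm:step} hold, and put
\begin{align*}
 M(T):=\frac1{T+1}\sum_{t=0}^T\E[\|\nabla f(\x(t))\|^2].
\end{align*}
Then $M(T)=\Oc(T^{-\gamma})$ whenever $0<\gamma<\min\{\alpha,2\beta,1-\alpha\}$, and hence $M(T)\to0$. If $\alpha=\frac12$ and $\beta=\frac14$, then $M(T)=\Oc(\log T/\sqrt T)$, which is $\Oc(T^{-(\frac12-\eps)})$ for every $\eps>0$.
\end{theorem}

We claim no novelty for these rates. The polynomial ones can be read from the proof in~\cite{zheng}, and the logarithmic one is recorded in~\cite[Table~2]{zheng26}. The theorem concerns the dependence on $T$ only, and our hidden constants grow faster with $d$ than those in the intermediate estimates of~\cite{zheng}.

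\section{An Example}\label{sec:example}
This example explains the convention on time stamps and is not used in the proof. Take $n=2$, $d_1=d_2=B=1$, and
\[
 f_1(\x)=\sqrt{1+(x^1)^2}+2x^1,\qquad f_2(\x)=-2x^1 .
\]
Put $q_t=|z^1(t)|^2$. For $t\ge1$, let $D_2(t)$ reach agent~1 at once if $q_t>q_{t-1}$, and one step late otherwise. All other messages arrive at once. Then
\[
 2g^1(t)\le W_t:=3q_t-2\max\{q_{t-1},q_t\}.
\]
Since $q_t-q_{t-1}$ is twice a product of independent standard Gaussians, $\E[|q_t-q_{t-1}|]=4/\pi$, and so $\E[W_t]=1-4/\pi<0$. The $W_t$ have a common finite variance, and $W_s,W_t$ are independent when $|s-t|>1$. Chebyshev's inequality, applied to the partial sums of $\sum_t\eta(t)W_t$, now gives $x^1(t)\to+\infty$ in probability. Hence $M(T)\to\frac14$.

\section{Proof of Main Result}
We prove one descent inequality and sum it over time. No constant below depends on the time stamps except through $B$. By conditioning on the time stamps, we may therefore take them to be deterministic.

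Let $\phi$ be any of $f,f_1,\ldots,f_n$. If $\va$ and $\vb$ lie within distance $\rho$ of a point $\y$, then
\begin{align}\label{eqn:mvt}
 |\phi(\va)-\phi(\vb)-\langle\nabla\phi(\y),\va-\vb\rangle|\le L\rho\|\va-\vb\|.
\end{align}
Indeed, $\phi(\va)-\phi(\vb)=\langle\nabla\phi(\boldsymbol{\xi}),\va-\vb\rangle$ for some $\boldsymbol{\xi}$ on the segment from $\va$ to $\vb$, and $\|\boldsymbol{\xi}-\y\|\le\rho$.

\begin{lemma}\label{lem:descent}
There is a constant $C$ such that, for all $t\ge0$ and $k=t+B$,
\begin{align*}
 \frac{\eta(k)}2\E[\|\nabla f(\x(t))\|^2]
 &\le\E[f(\x(k))-f(\x(k+1))]\\
 &\quad+C\eta(t)\big(\eta(t)+u^2(t)\big).
\end{align*}
\end{lemma}

\begin{proof}
Put $\y=\x(t)$, $\vv=\nabla f(\y)$, and
\[
 Z=\max\{\|\z(s)\|:\ s\ge0,\ |s-t|\le B\}.
\]
The Lipschitz condition gives $|D_j(s)|\le G\|\z(s)\|$ for all $s$. Hence $\|\g(s)\|\le nGZ^2$ for $t\le s\le k$, and the path $\x(t),\ldots,\x(k+1)$ has length at most
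\begin{align}\label{eqn:r}
 r:=(B+1)nGZ^2\eta(t).
\end{align}

For $t\le s\le k$, the points $\x(s)\pm u(s)\z(s)$ thus lie within $r+u(t)Z$ of $\y$. Applying~\eqref{eqn:mvt} to them and dividing by $2u(s)$ gives
\[
 |D_j(s)-\langle\nabla f_j(\y),\z(s)\rangle|\le LZ\big(r+u(t)Z\big).
\]
Every time stamp $\tau_j^i(k)$ lies in $[t,k]$. So $\g(k)$ is within $\delta:=nLZ^2(r+u(t)Z)$ of the vector $\h$ with blocks
\[
 \h^i=\frac1n\sum_{j=1}^n\big\langle\nabla f_j(\y),\z(\tau_j^i(k))\big\rangle\,\z^i(\tau_j^i(k)).
\]
Applying~\eqref{eqn:mvt} to $\x(k+1)$ and $\x(k)$, and then using $\|\vv\|\delta\le\frac12\|\vv\|^2+\frac12\delta^2$, we obtain
\begin{align}
 &f(\x(k))-f(\x(k+1))\ge\eta(k)\langle\vv,\g(k)\rangle-Lr^2\nonumber\\
 &\qquad\ge\eta(k)\Big(\langle\vv,\h\rangle-\tfrac12\|\vv\|^2-\tfrac12\delta^2\Big)-Lr^2.\label{eqn:path}
\end{align}

Now take expectations. The point $\y$ is determined by the perturbations before time $t$, so it is independent of $\z(t),\ldots,\z(k)$. Since $\E[\langle\va,\z(s)\rangle\z^i(s)]=\va^i$ for every fixed $\va$, we have $\E[\h\mid\y]=\vv$, and therefore
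\[
 \E[\langle\vv,\h\rangle]=\E[\|\vv\|^2].
\]
Also, $\E[Z^p]\le(2B+1)\E[\|\z(0)\|^p]$ for $p=4,6,8$. Uniformly in $t$, this gives
\[
 \E[r^2]=\Oc(\eta^2(t)),\qquad \E[\delta^2]=\Oc(\eta^2(t)+u^2(t)).
\]
As $\eta(k)\le\eta(t)\le\eta_0$, the lemma follows from~\eqref{eqn:path}.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}:}
Sum Lemma~\ref{lem:descent} over $t=0,\ldots,T$ and use $\eta(t+B)\ge\eta(T+B)$ to get
\begin{align*}
 \frac{\eta(T+B)}2(T+1)M(T)&\le\E[f(\x(B))]-f^*\\
 &\quad+C\sum_{t=0}^T\eta(t)\big(\eta(t)+u^2(t)\big).
\end{align*}
By~\eqref{eqn:r} with $t=0$, we have $\E[f(\x(B))]\le f(\x(0))+G\E[r]$, which is a finite constant. Thus, for any $0<\gamma\le\min\{\alpha,2\beta\}$,
\[
 M(T)=\Oc\Big(T^{\alpha-1}\sum_{t=0}^T(t+1)^{-\alpha-\gamma}\Big).
\]
This is $\Oc(T^{-\gamma})$ when $\gamma<1-\alpha$. For $\alpha=\frac12$ and $\beta=\frac14$, the choice $\gamma=\frac12$ gives $\Oc(\log T/\sqrt T)$. \hfill$\blacksquare$

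\section{Conclusion}
We derived the convergence theorem of~\cite{zheng} from the mean value theorem and a telescoping sum, by linearizing every cost at the start of a delay window. The argument uses only two properties of the Gaussian law: its second-moment matrix is $I_d$, and its eighth moment is finite. It therefore applies without change to any independent, identically distributed perturbations with these properties, including random signs.

\end{document}
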